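# Optimal Local Learning of Random Patterns by Threshold-Linear Units, with and without Replay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest error with which any local learning rule can store an extensive number of random patterns in a threshold-linear unit. Each weight may be an arbitrary function of the whole history of its own input and of the postsynaptic cell, and patterns may be replayed adaptively. We assume independent rates with a finite exponential moment, bounded weights, some noise in the postsynaptic feedback, and a number of update rounds that is arbitrary but fixed as the network grows. The optimum is the value of a variational problem for a single pattern. It does not depend on the input distribution, and Hebbian updates approach it. Below the Gardner bound, at load $\alpha$ and coding level $f$, the optimal error after $n$ replays per pattern is $\exp[-(\lambda/f+o(1))n]$, where $\alpha f(e^\lambda-1)=\lambda$. Above the bound no amount of replay removes the error. When $f\to0$ at a fixed multiple of the bound, a one-shot Hebbian rule that drops the weakest rates has asymptotically the least relative error among all bounded weights, local or not.

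## I. Introduction

A synapse sees the activity of two neurons and little else. How much does this cost a memory network? The usual way to find out has been to choose a local rule, compute its capacity [1,2], and compare it with Gardner's bound on all possible weights [3]. Schönsberg, Roudi and Treves [4] made this comparison for threshold-linear (TL) units. They found that the covariance rule can approach the bound and even exceed it, because it retrieves a sparser pattern than the one stored. They concluded that one-shot local learning can compete with iterative training, and they left open how far the bound itself moves when errors are allowed.

A calculation for one rule cannot say what locality costs, since another local rule might do better. Optimal rules are known within particular families, such as additive and Bayesian rules [5], and clipped rules are known to do well for sparse binary codes [6]. But a synapse could have hidden states, respond nonlinearly to its input, or use the order of events. It could also improve its weight when memories are replayed, and the cell could choose which memories to replay.

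General optimality results exist for other classes of algorithms. Approximate message passing is optimal for estimation among first-order methods, which combine matrix–vector products with regular nonlinearities [7]. For random perceptrons, what message passing achieves after many iterations is described by stochastic control problems [8]. Lower bounds on batches of matrix–vector products have recently been proved for the binary perceptron [9]. A local rule, however, need not be continuous, and it need not access its input through linear sums.

Here we optimize over all local rules, under the assumptions of Sec. II. We obtain an exact formula for the least error at every load and every replay budget (Theorem 1). From it we derive the exact rate at which replay removes errors below the Gardner bound (Theorem 2). In the sparse limit we find the Gardner bound with errors, and show that one-shot Hebbian learning with sparsification attains it (Theorem 3).

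The main new step reduces an arbitrary local rule, acting on non-Gaussian patterns, to an algorithm that makes linear queries to a Gaussian matrix. It combines a simulation lemma from complexity theory [10] with an exchange of the inputs one synapse at a time. We then use Gaussian conditioning [11]. The optimal rule is an incremental message-passing scheme in the spirit of [8]. All proofs are in the Supplemental Material.

## II. Model Description

As in the Gardner calculation, storage in a network splits into one problem per unit. We consider a unit with $N$ inputs and $p$ patterns, with $p/N\to\alpha\in(0,\infty)$.

The desired rates $\eta^\mu\ge0$ are i.i.d., and $f=\Pr(\eta>0)\in(0,1)$. The standardized presynaptic rates $x_j^\mu$ are i.i.d. with mean 0 and variance 1, and are independent of the $\eta^\mu$. Both laws are fixed as $N\to\infty$ and have a finite exponential moment. In an autoassociative network $x$ is a standardized copy of $\eta$. This covers the binary, ternary, quaternary and exponential distributions of [4].

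Let $X$ be the $p\times N$ input matrix and $x_j$ its $j$th column. Absorbing the gain into the weights, we define the potentials and the error by

$$
h=\frac{XJ}{\sqrt N},\qquad \mathcal E=\frac1p\sum_\mu\big(\eta^\mu-[h^\mu-\vartheta]^+\big)^2. \tag{1}
$$

A **local rule** works in rounds $t=1,\dots,T$. The cell keeps a *record* $\mathcal Y_t=(\eta,\omega,y^1,\dots,y^t)$, where $\eta$ lists all desired rates and $\omega$ is independent randomness. In round $t$ each synapse sets

$$
J_j^t=F_j^t(x_j,\mathcal Y_{t-1})\in[-L,L]. \tag{2}
$$

If $t<T$, a set $S_t$ of patterns, chosen as a function of $\mathcal Y_{t-1}$, is then *replayed*. For each $\mu\in S_t$ the cell reads $y^t_\mu$, the potential produced by $J^t$ plus independent Gaussian noise of variance $\sigma^2$. The error is evaluated with $J^T$ and any threshold $\vartheta\in[-L,L]$.

The constants $T$, $L$ and $\sigma>0$ are arbitrary but independent of $N$. The functions $F_j^t$ need only be measurable, and may depend on $N$. Thus a synapse has unlimited memory and computing power, but it learns about the other inputs only through the potential.

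The rule has **budget** $n$ if $\sum_{t<T}|S_t|\le np$ for every record. Budget $n=0$ is one-shot learning. We distinguish three kinds of schedule:

- *Selective:* the sets $S_t$ are unrestricted.
- *Blind:* the sets $S_t$ depend only on $\omega$, so that all units of a network can share them.
- *Batch:* every pattern is replayed in every round $t<T$, as in the gradient descent of [4].

Let $z$ be a standard Gaussian and $\Phi$ its distribution function. The Gardner bound $\alpha_G$ for unrestricted gain, obtained in [4] with replicas, is defined by

$$
fx_G=(1-f)\,\mathbb E[z-x_G]^+,\qquad
\frac1{\alpha_G}=f(1+x_G^2)+(1-f)\,\mathbb E\big([z-x_G]^+\big)^2. \tag{3}
$$

We use (3) only as a definition. Note that $x_G>0$ and $\alpha_Gf<1$.

## III. Variational Analysis

The optimum is described by a problem for a single pattern. Its potential, measured from threshold, is the sum of a signal $M$ and of Gaussian crosstalk that arrives in $T$ installments. Each replay reveals the installments that have arrived so far.

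Formally, a **plan** with $T$ rounds consists of:

1. Independent variables $\eta$, a seed $\omega$, and $Z_t\sim\mathcal N(0,v_t)$ for $t\le T$, with deterministic $v_t\ge0$. We write $r_t=\sum_{s>t}v_s$.
2. Replay decisions $A_1,\dots,A_{T-1}\in\{0,1\}$. Each $A_t$ is $\mathcal F_{t-1}$-measurable, where $\mathcal F_0=\sigma(\eta,\omega)$ and $\mathcal F_t=\mathcal F_{t-1}\vee\sigma(A_tZ_1,\dots,A_tZ_t)$.
3. A square-integrable, $\mathcal F_{T-1}$-measurable signal $M$.

With $\mathcal F_{-1}$ trivial, the plan is *admissible* if

$$
\alpha\,\mathbb E\operatorname{Var}(M\mid\mathcal F_{t-1})\le r_t,\qquad t=0,\dots,T. \tag{4}
$$

In words, the part of the signal that is still undecided before a replay must be paid for by crosstalk that arrives after it. A plan is blind if the $A_t$ depend only on the seed, and batch if they all equal 1. For each kind of schedule, define

$$
D(\alpha,n)=\inf\ \mathbb E\Big(\eta-\Big[M+\sum_tZ_t\Big]^+\Big)^2. \tag{5}
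$$

The infimum runs over all $T$ and all admissible plans of that kind with $\mathbb E\sum_tA_t\le n$.

**Theorem 1.** *In the model of Sec. II, fix $\alpha>0$, $n\ge0$, $\varepsilon>0$ and a kind of schedule.*

*(a) Every local rule with budget $n$ has $\mathcal E\ge D(\alpha,n)-\varepsilon$ with probability tending to one.*

*(b) Some local rule with budget $n+\varepsilon$, and with no replay if $n=0$, has $\mathcal E\le D(\alpha,n)+\varepsilon$ with probability tending to one. Its weights are the running sums, clipped to $[-L,L]$, of the increments*

$$
\Delta J_j^t=\frac1{\sqrt N}\sum_\mu u^t_\mu\,x_j^\mu-\sum_{s<t}\beta_{ts}\,\Delta J_j^s+\zeta_j^t. \tag{6}
$$

*The $\beta_{ts}$ are constants and the $\zeta_j^t$ are independent Gaussians. The postsynaptic factor $u^t_\mu$ depends only on $\eta^\mu$, a random label, and the earlier readings of pattern $\mu$. For $t>1$ it vanishes unless $\mu$ has just been replayed.*

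The proof is in Sects. A–C. For one-shot learning the formula reduces to

$$
D(\alpha,0)=\inf\Big\{\mathbb E\big(\eta-[M+\sqrt R\,z]^+\big)^2:\ M=M(\eta,\omega),\ \alpha\operatorname{Var}M\le R\Big\}. \tag{7}
$$

Here (6) is a covariance rule with postsynaptic factor $M-\mathbb EM$. Once that factor is well chosen, neither a presynaptic nonlinearity nor any hidden synaptic state can lower the limiting error.

## IV. Comparison with the Gardner Bound: Replay

The first constraint in (4) yields the Gardner bound. The others determine how quickly errors can be removed below it.

**Theorem 2.** *For each kind of schedule, $D(\alpha,n)>0$ for all $\alpha>0$ and $n<\infty$. If $\alpha>\alpha_G$, then $\inf_nD(\alpha,n)>0$. If $\alpha<\alpha_G$, let $\lambda>0$ solve*

$$
\alpha f\,\frac{e^\lambda-1}{\lambda}=1. \tag{8}
$$

*Then*

$$
\lim_{n\to\infty}\frac1n\ln\frac1{D(\alpha,n)}=
\begin{cases}
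\ln\dfrac1{\alpha f}&\text{for batch schedules},\\[2mm]
\lambda&\text{for blind schedules},\\[1mm]
\lambda/f&\text{for selective schedules}.
\end{cases} \tag{9}
$$

The proof is in Sect. D. The rates depend on the distribution of activity only through $f$. They also stay positive as $\alpha\uparrow\alpha_G$. The reason is that almost all patterns for which the unit should be silent can be placed a little below threshold, where later crosstalk does no harm. Essentially only the $\alpha fN$ graded rates need continued correction.

Equation (8) comes from replaying patterns at regular intervals, in small groups that take turns. Since $\ln(1/\alpha f)<\lambda<2\ln(1/\alpha f)$, this is always faster than batch training, but less than twice as fast. For $f=0.1$ one has $\alpha_G\simeq3.77$, and just below this load the three rates are about $0.98$, $1.71$ and $17.1$.

## V. Comparison with the Gardner Bound: Sparse Codes

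At fixed $f$ and $\alpha<\alpha_G$, Theorem 2 shows that one-shot learning is strictly worse than learning with enough replay. This advantage disappears in the sparse limit, where $\alpha_G\sim1/[2f\ln(1/f)]$ [4].

Fix the law of $\eta$ given $\eta>0$, and let $Q$ be its quantile function. For $a>0$ define

$$
\Delta(a)=\frac{\int_0^{[1-1/a]^+}Q(s)^2\,ds}{\int_0^1Q(s)^2\,ds}. \tag{10}
$$

This is the share of the squared activity that is lost when only the strongest fraction $\min(1,1/a)$ of the nonzero rates is kept.

**Theorem 3.** *Let $\alpha=a/[2f\ln(1/f)]$ and $\varepsilon>0$. For all sufficiently small $f$:*

*(a) $D(\alpha,0)\le(\Delta(a)+\varepsilon)\,\mathbb E\eta^2$.*

*(b) For every $L$, with probability tending to one as $N\to\infty$, all $J\in[-L,L]^N$ and all thresholds have $\mathcal E\ge(\Delta(a)-\varepsilon)\,\mathbb E\eta^2$.*

The proof is in Sect. E. Part (b) places no restriction on how the weights are found. Equation (10) therefore answers, for sparse codes and bounded weights, the question of how errors raise the Gardner bound.

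Up to the bound, one-shot learning has vanishing relative error. Beyond it, sparsification is optimal, and nonlocal training cannot improve on it. For binary patterns, doubling the Gardner load costs a relative error of $50\%$. For exponentially distributed rates it costs only $1-\frac12\big(1+\ln2+\frac12\ln^22\big)\simeq3.3\%$.

## VI. Discussion

These results put one-shot and iterative learning on a common scale. They support the conclusion of [4] for sparse codes, and show that the sparsification observed there is what an optimal learner would also do. The rule that proves Theorem 3 has a positive postsynaptic factor for the retained, higher rates and a weakly negative one for all others. This is qualitatively the shape inferred from recordings in inferior temporal cortex [12]. At fixed coding level, replay is necessary for the error to vanish, and local rules with replay reach every load below the Gardner bound.

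The scope of the theorems is limited in three ways. First, like the Gardner calculation, they concern the output of a unit whose inputs are set to a stored pattern, and they say nothing about basins of attraction. Second, the number of rounds is fixed before $N\to\infty$. Groups containing an arbitrarily small fraction of the patterns are covered, but the lower bound does not cover feedback after every single pattern. Third, the rate distributions are fixed before $N\to\infty$ and need an exponential moment. This excludes log-normal rates and codes whose active fraction vanishes with $N$.

---

# Supplemental Material

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. We repeatedly use that an $m\times N$ matrix of i.i.d. standardized entries with finite fourth moment has norm $(1+o(1))(\sqrt m+\sqrt N)$ when $m/N$ tends to a positive limit [13].

## A. Reduction to Gaussian patterns and linear queries

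In Sects. A and B every rule is given a last reading, with $S_T=\{1,\dots,p\}$, that is not charged to its budget.

A *Gaussian algorithm with $d$ queries* acts on a matrix $X$ with standard Gaussian entries. In round $t$ it chooses $S_t$ and at most $d$ vectors $v\in\mathbb R^p$, and receives each $X^{\mathsf T}v$. It then chooses $J^t\in[-L,L]^N$ and receives $h^t=XJ^t/\sqrt N$ on $S_t$. Its choices may depend on $\eta$, $\omega$, all earlier answers and fresh randomness.

For $A\ge1$, let $p_V$ be the probability density proportional to $e^{-V}$, where

$$
V(s)=A^2\Big(\sqrt{1+s^2/(A\sigma)^2}-1\Big).
$$

The function $V$ is convex, its first three derivatives are bounded, and it increases to $s^2/2\sigma^2$ as $A\to\infty$.

**Proposition 1.** *For every local rule and $\varepsilon>0$ there are $d$, $A$ and, for large $N$, a Gaussian algorithm with $d$ queries with the following properties. It forms a record by adding i.i.d. noise of density $p_V$ to its readings, and it chooses $S_t$ from this record as the rule does. If $\mathbb P$ and $\mathbb Q$ are the laws of the final record under the rule and under the algorithm, then for any fixed $c\ge2\varepsilon$ and any events $E=E_N$,*

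$$
\mathbb Q(E)\le e^{-cN}\quad\Longrightarrow\quad\mathbb P(E)\le2\varepsilon/c+o(1).
$$

*Proof.* All estimates below are uniform in $\eta$ and $\omega$. Let $\nu$ be the law of a column of $X$, and $\gamma$ the standard Gaussian law on $\mathbb R^p$.

**Step 1: rounding.** The event $\Omega=\{\|X\|\le(2+\sqrt\alpha)\sqrt N\}$ has probability tending to one. Round every $F_j^t$ to a grid $\mathcal J\subset[-L,L]$ of $K$ points with spacing $\tau$, and let $\mathbb P_1$ be the resulting law.

Given $X$ and the earlier record, rounding moves the mean of $y^t$ by at most $\tau\|X\|$. By the chain rule, for small $\tau$,

$$
\mathrm{KL}\big(\mathbb P(\cdot|\Omega)\,\big\|\,\mathbb P_1(\cdot|\Omega)\big)\le\frac{T\tau^2(2+\sqrt\alpha)^2N}{2\sigma^2}\le\varepsilon N.
$$

Any two laws satisfy $P(E)\ln(1/P_1(E))\le\mathrm{KL}(P\|P_1)+\ln2$. It therefore suffices to prove

$$
\mathbb P_1(E\cap\Omega)\le e^{\varepsilon N}\,\mathbb Q(E). \tag{A1}
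$$

Fix readings $y$ and weight histories $J_j\in\mathcal J^T$. Let $k_j(x)\in\mathcal J^T$ be the history that synapse $j$ produces from input $x$ along $y$. Put

$$
a_j(x)=\mathbf 1\{k_j(x)=J_j\},\qquad
\mathcal L(X)=\prod_t\prod_{\mu\in S_t}p_V\Big(y^t_\mu-\frac{(XJ^t)_\mu}{\sqrt N}\Big),
$$

and $\tilde a_j=a_j\mathbf 1\{|x|\le N^{3/4}\}$. The Gaussian noise density is at most $p_V$ times a constant that tends to 1 as $A\to\infty$. We fix $A$ so large that the $\mathbb P_1$-density of $(J,y)$ on $\Omega$ is at most

$$
e^{\varepsilon N/2}\int\mathcal L(X)\prod_j\tilde a_j(x_j)\,\nu(dx_j). \tag{A2}
$$

**Step 2: simulating the synapses.** Call a family of functions on $\mathbb R^p$ *$d$-simple* if each member has the form $\psi(v_1\cdot x,\dots,v_d\cdot x)$, with $|\psi|\le1$ and $\psi$ $d$-Lipschitz. The vectors $v_i$ must be common to the whole family and satisfy $\|v_i\|_\infty\le N^{-1/2}$. By Lindeberg's central limit theorem, the expectations of such a function under $\nu$ and $\gamma$ differ by $o(1)$, uniformly for fixed $d$.

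Draw $j$ uniformly, draw $x\sim\nu$, and write $k=k_j(x)$. For every $d_t$ and $\varepsilon'>0$ there are probabilities $q_j^t(\cdot\mid k^{<t},x)$ on $\mathcal J$ such that every $d_t$-simple family $(g_{j,k^{\le t}})$ satisfies

$$
\Big|\mathbb E\,g_{j,k^{\le t}}(x)-\mathbb E\sum_{l\in\mathcal J}q^t_j(l\mid k^{<t},x)\,g_{j,(k^{<t},l)}(x)\Big|\le\varepsilon'. \tag{A3}
$$

Moreover, the family $q^t$ is $d'$-simple, with $d'$ depending only on $d_t,\varepsilon',K$.

This follows from the boosting argument of [10]. Start with uniform $q^t$. If some $g$ violates (A3), choose its sign so that the difference is positive, multiply $q^t$ by $e^{\varepsilon'g}$, and normalize. By Hoeffding's lemma, $\mathbb E[-\ln q^t_j(k^t\mid k^{<t},x)]$ drops by at least $\varepsilon'^2/2$. This quantity is nonnegative and starts at $\ln K$, so the process stops within $2\ln K/\varepsilon'^2$ steps. The resulting $q^t$ depends on $y$ only through $y^{<t}$. It is measurable in the record if we always take the first violating test in a countable dense family.

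Given $d_T$, choose $d_{T-1},\dots,d_1$ in this order. Take each $d_t$ so large that averaging a $d_T$-simple family against $q^T,\dots,q^{t+1}$ gives a $d_t$-simple family. Now use (A3) to replace $k^T,\dots,k^1$ in turn by simulated values, and then replace $\nu$ by $\gamma$. This changes the expectation of any $d_T$-simple family by at most $T\varepsilon'+o(1)$.

We apply this to exponential tests. Put $\bar a_j(x)=\prod_tq_j^t(J_j^t\mid J_j^{<t},x)$. For $s=(s^1,\dots,s^T)$ with $s^t\in\mathbb R^p$ and $\|s^t\|_\infty\le\|V'\|_\infty$, define

$$
v_j(s)=\frac1{\sqrt N}\sum_tJ_j^ts^t,\qquad
e_j(s)=\Big|\mathbb E_\nu\big[a_je^{v_j(s)\cdot x}\big]-\mathbb E_\gamma\big[\bar a_je^{v_j(s)\cdot x}\big]\Big|.
$$

The exponential moment makes $\mathbb Ee^{2v_j\cdot x}$ uniformly bounded under both laws for large $N$. For $B>1$, the tests $\pm\mathbf 1\{k=J_j\}\min(e^{v_j\cdot x},B)/B$, with signs depending on $j$, are $d_T$-simple for a suitable constant $d_T$. Hence

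$$
\frac1N\sum_je_j(s)\le B\,(T\varepsilon'+o(1))+O(1/B).
$$

Fix a small $\delta>0$ and put $b=(\delta/K)^T$. Choosing $B$ and then $\varepsilon'$, we obtain, for large $N$,

$$
\#\{j:e_j(s)>b/2\}\le\delta^2N\qquad\text{for all }y,J,s. \tag{A4}
$$

In round $t$, the Gaussian algorithm queries the vectors on which $q^t$ depends. It then draws the $J_j^t$ independently from $(1-\delta)q^t_j+\delta/K$. Its density for $(J,y)$ is $\int\mathcal L(X)\prod_j\hat a_j(x_j)\gamma(dx_j)$, where

$$
\hat a_j=\prod_t\Big[(1-\delta)q_j^t(J_j^t\mid J_j^{<t},\cdot)+\frac\delta K\Big]\ge(1-\delta)^T\bar a_j+b. \tag{A5}
$$

**Step 3: exchanging the columns.** For $I\subset\{1,\dots,N\}$ let

$$
\mathcal Z_I=\int\mathcal L(X)\prod_{j\in I}\tilde a_j(x_j)\nu(dx_j)\prod_{j\notin I}\hat a_j(x_j)\gamma(dx_j).
$$

By (A2), it remains to show $\mathcal Z_{\{1,\dots,N\}}\le e^{\varepsilon N/2}\mathcal Z_\emptyset$.

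Let $\Lambda_j(x)$ be the value of $\mathcal L$ with column $j$ set to $x$, divided by its value with column $j$ set to 0. As a function of $x$, it is determined by the other columns. Taylor's formula gives

$$
\ln\Lambda_j(x)=\tilde v_j\cdot x-\frac1N\sum_\mu c_\mu x_\mu^2+O\Big(N^{-3/2}\sum_\mu|x_\mu|^3\Big),
$$

where the $c_\mu$ are nonnegative and bounded, and $\|\tilde v_j\|_\infty=O(N^{-1/2})$. Convexity of $V$ gives $\Lambda_j(x)\le e^{\tilde v_j\cdot x}$.

Put $s^t_\mu(X)=\mathbf 1\{\mu\in S_t\}V'\big(y^t_\mu-(XJ^t)_\mu/\sqrt N\big)$. The vector $\tilde v_j$ is $v_j(s(X))$ evaluated with column $j$ set to 0. If $|x_j|\le N^{3/4}$, boundedness of $V''$ therefore gives $|\tilde v_j-v_j(s(X))|=O(N^{-1/4})$.

Let $\kappa_j=\exp(-N^{-1}\sum_\mu c_\mu)$, which is bounded away from zero. For a fresh $x$ drawn from either $\nu$ or $\gamma$, we have uniformly

$$
\mathbb E\big|\Lambda_j(x)-\kappa_je^{v_j(s(X))\cdot x}\big|=o(1). \tag{A6}
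$$

Indeed, the logarithms of the two terms differ by $o(1)$ in probability, and both terms are bounded in $L^2$.

Call $j$ *good* if $\mathbb E_\gamma[\hat a_j\Lambda_j]\ge(1-\delta)^T\mathbb E_\nu[\tilde a_j\Lambda_j]$. This property depends only on the other columns. By (A5), (A6) and $\mathbb E_\gamma e^{v\cdot x}\ge1$, it holds for large $N$ whenever $|x_j|\le N^{3/4}$ and $e_j(s(X))\le b/2$. By (A4), at every $X$ that contributes to $\mathcal Z_I$, all but $\delta^2N$ indices in $I$ are good.

Suppose $|I|\ge\delta N$ and $\mathcal Z_I>0$. By averaging, some $j\in I$ is good on a set that carries at least a fraction $1-\delta$ of the integral $\mathcal Z_I$. Integrating over column $j$ first gives

$$
\mathcal Z_{I\setminus\{j\}}\ge(1-\delta)^{T+1}\mathcal Z_I.
$$

For the last $\delta N$ columns we use the cruder bounds $\mathbb E_\gamma[\hat a_j\Lambda_j]\ge c_1b$ and $\mathbb E_\nu[\tilde a_j\Lambda_j]\le1/c_1$, where $c_1\in(0,1)$ does not depend on $\delta$. Altogether,

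$$
\mathcal Z_\emptyset\ge(1-\delta)^{(T+1)N}\big(c_1^2(\delta/K)^T\big)^{\delta N}\mathcal Z_{\{1,\dots,N\}}.
$$

The prefactor exceeds $e^{-\varepsilon N/2}$ for small $\delta$. Summing over $J$ and integrating over $E$ proves (A1). ∎

## B. Derivation of the lower bound

Let $\mathcal E_k(h,\vartheta)$ be the error (1) with each summand capped at $k$.

**Proposition 2.** *Given $T,L,\alpha,n,\varepsilon$ and a kind of schedule, there are $k$ and $c>0$, independent of $d$, such that the following holds for large $N$. Every Gaussian algorithm with $d$ queries and budget $n$ satisfies*

$$
\inf_{|\vartheta|\le L}\mathcal E_k(h^T,\vartheta)\ge D(\alpha,n)-\varepsilon
$$

*with probability at least $1-e^{-cN}$.*

*Proof.* **Step 1: decomposing the potential.** Choose orthonormal vectors $e_1,\dots,e_T$ successively, so that $J^t\in W_t=\operatorname{span}(e_1,\dots,e_t)$, and let $W_0=0$. Write

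$$
w=J^T/\sqrt N=\sum_ta_te_t,\qquad r_t=\sum_{s>t}a_s^2.
$$

Let $\mathcal P_t$ be the partition of the patterns by membership in $S_1,\dots,S_t$. Let $\ell_t(\mu)$ be the last round $\le t$ in which $\mu$ was read, or 0 if there is none. It is constant on each class of $\mathcal P_t$. Let $U_t$ be spanned by the restrictions, to the classes of $\mathcal P_t$, of all queries made up to round $t$, and let $U_0=0$. The dimension of $U_t$ is bounded in $N$.

We reveal more than the algorithm asks for. In round $t$ we first reveal $X^{\mathsf T}$ on $U_t$. Once $J^t$ is chosen, we reveal $(Xe_s)_\mu$ for all $s\le t$ and $\mu\in S_t$.

The space $U_t\ominus U_{t-1}$ has an orthonormal basis of vectors $u_i$, each supported in one class of $\mathcal P_{t-1}$. Let $\ell(i)$ be the value of $\ell_{t-1}$ on that class. The new information in round $t$ consists of the projections of $X$ on the spaces

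$$
u_i\otimes W_{\ell(i)}^\perp,\qquad\text{followed by}\qquad(\mathbb R^{C}\cap U_t^\perp)\otimes e_s,
$$

where $C\in\mathcal P_t$, $C\subset S_t$ and $\ell_{t-1}(C)<s\le t$.

Each of these spaces is determined by the past and is orthogonal to all earlier ones. The projections are therefore fresh standard Gaussians [11]. Denote those of the first type by $\tilde b_i\in W_{\ell(i)}^\perp$. By adding a bounded number of independent Gaussian coordinates, we complete each $\tilde b_i$ to a standard vector in $\mathbb R^N$, and each projection of the second type to a standard vector $g_s|_C$ in $\mathbb R^C$.

Every pattern is read in round $T$, so

$$
h^T=m+\sum_sa_sg_s+\chi,\qquad m=\sum_i(\tilde b_i\cdot w)\,u_i, \tag{B1}
$$

where $|\chi|$ is at most $L$ times the norm of the added coordinates.

Fix an integer $k$. Outside an event of probability $e^{-c_kN}$, with $c_k>0$ independent of $d$ for large $N$, we have

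$$
|\chi|^2\le p/k,\qquad|g_s|^2\le2p, \tag{B2}
$$

and the matrix with rows $\tilde b_i$ has squared norm at most $(1+1/k)N$.

Let $m^t$ be the projection of $m$ on $U_t$, and let $\tau_s(\mu)$ be the first round $\ge s$ in which $\mu$ is read. The part of $m$ with $\ell(i)\ge s$ has $\mu$th coordinate $m_\mu-m_\mu^{\tau_s(\mu)}$. For these indices $\tilde b_i\perp W_s$, so only the component of $w$ orthogonal to $W_s$ contributes. Hence

$$
|m|^2\le(1+1/k)Nr_0,\qquad\sum_\mu\big(m_\mu-m_\mu^{\tau_s(\mu)}\big)^2\le(1+1/k)Nr_s\quad(s\ge1). \tag{B3}
$$

**Step 2: the empirical law of a pattern.** Attach to each pattern the sequence

$$
\eta;\quad(A_1,m^1),\,G^1;\quad\dots;\quad(A_T,m^T),\,G^T.
$$

Here $A_t$ indicates membership in $S_t$, and $G^t\in\mathbb R^T$ lists the values $g_{s\mu}$ generated in round $t$, with zeros in the other positions. Given everything revealed before that reading, the new values are independent standard Gaussians, while $U_t$ is already fixed.

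Consider a bounded Lipschitz function of the sequence up to $G^t$. With exponentially high probability, its average over patterns is within $1/k$ of the same average with $G^t$ integrated out. This holds simultaneously for all choices of $m^1,\dots,m^t\in U_t$ of norm at most $2L\sqrt N$. To see it, apply Hoeffding's inequality on a net of mesh proportional to $\sqrt p$. The size of the net is bounded in $N$, so the exponential rate does not depend on $d$.

Fix a countable convergence-determining family of such tests. Let $\Omega_k$ be the event that (B2) and (B3) hold, that the first $k$ tests are passed in every round, and that the first $k$ tests of the empirical law of $\eta$ are accurate to $1/k$. After decreasing $c_k$, this event has probability at least $1-e^{-c_kN}$.

**Step 3: passing to a plan.** We claim that for some $k$ and all large $N$, the inequalities defining $\Omega_k$, together with (B1) and the budget, force $\mathcal E_k\ge D(\alpha,n)-\varepsilon$. This is a deterministic statement that does not involve $d$.

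Suppose it fails. Take counterexamples with $k,N\to\infty$, and a subsequence along which $a_s$, $\vartheta$ and the empirical laws converge. In the limit, the new entries of $G^t$ are standard Gaussians independent of the earlier terms of the sequence.

Realize each $(A_t,m^t)$ as a function of the earlier terms and of an independent uniform variable, and put all these uniform variables in the seed. The Gaussians $g_s$ can be drawn in advance and revealed when needed. Set

$$
Z_s=a_sg_s,\qquad M=m^T-\vartheta.
$$

If $a_s=0$, put $g_s$ in the seed as well. This defines a plan with $\mathbb E\sum_{t<T}A_t\le n$.

The pattern is not read in rounds $s,\dots,\tau_s-1$, so $m^{\tau_s}$ is $\mathcal F_{s-1}$-measurable. Fatou's lemma and (B3) give

$$
\alpha\operatorname{Var}M\le r_0,\qquad\alpha\,\mathbb E\operatorname{Var}(M\mid\mathcal F_{s-1})\le\alpha\,\mathbb E(m^T-m^{\tau_s})^2\le r_s.
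$$

Thus the plan is admissible. By weak convergence at each fixed cap, followed by monotone convergence, its error is at most $D(\alpha,n)-\varepsilon$. This contradicts (5).

A batch schedule gives a batch plan. For a blind schedule, place all the $A_t$ at the start of the sequence, before $\eta$. The same tests then show that they may be taken as part of the seed. ∎

**Proof of Theorem 1(a).** Take $k$ and $c$ from Proposition 2. A rule can add noise to its own readings, so we may assume that $12\sqrt k\,\sigma\le\varepsilon$. The capped loss is $2\sqrt k$-Lipschitz in the potential.

For every $A\ge1$ we have $V(s)\ge|s|/\sigma-1$ and $\int e^{-V}\ge\sigma\sqrt{2\pi}$, so $\int e^{|s|/2\sigma}p_V(s)\,ds\le e^2$. Under $\mathbb Q$, the mean absolute noise in the last reading therefore exceeds $6\sigma$ with probability at most $e^{-p}$.

Let $E$ be the event $\inf_{|\vartheta|\le L}\mathcal E_k(y^T,\vartheta)<D(\alpha,n)-2\varepsilon$. Then $\mathbb Q(E)\le e^{-cN}+e^{-p}$, at a rate independent of $d$ and $A$. Applying Proposition 1 with an arbitrarily small parameter gives $\mathbb P(E)\to0$. Under $\mathbb P$, the mean absolute noise is at most $\sigma$ with probability tending to one. Hence $\mathcal E\ge D(\alpha,n)-3\varepsilon$ with probability tending to one. ∎

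## C. Details of the optimal Hebbian rule

We use the following case of state evolution for rectangular matrices with independent entries [14].

Let $\iota^\mu$ be finite-valued labels, with the pairs $(\eta^\mu,\iota^\mu)$ i.i.d. and independent of $X$. Let the $\varphi_t$ be bounded and Lipschitz, and let $\zeta_j^t\sim\mathcal N(0,\gamma_t)$ with $\gamma_t>0$. Run (6) with

$$
u^t_\mu=\varphi_t(\iota^\mu,z^1_\mu,\dots,z_\mu^{t-1}),\qquad z^t=\frac{X\Delta J^t}{\sqrt N}-u^t,\qquad\beta_{ts}=\alpha\,\mathbb E\frac{\partial\varphi_t}{\partial z^s}.
$$

Then the empirical laws of $(\eta,\iota,z^1,\dots,z^T)$ and of $(\Delta J^1,\dots,\Delta J^T)$ converge in the Wasserstein-2 metric. In the limit, the $z^t$ are centered jointly Gaussian variables, independent of $(\eta,\iota)$, with

$$
\mathbb Ez^sz^t=\alpha\,\mathbb E\varphi_s\varphi_t+\gamma_t\delta_{st}. \tag{C1}
$$

Reference [14] assumes nonsingular covariances. The matrix (C1) is nonsingular because $\gamma_t>0$. The matrix $(\mathbb E\varphi_s\varphi_t)$ can be made so by adding independent signs of vanishing amplitude to the $\varphi_t$. This perturbation is harmless because all maps are Lipschitz and $\|X\|=O(\sqrt N)$.

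**Proof of Theorem 1(b).** Take an admissible plan whose error is close to $D(\alpha,n)$. Clipping $M$ does not increase any conditional variance, so we may assume that $M$ is bounded. Put

$$
M_t=\mathbb E[M\mid\mathcal F_t],\qquad u_t=M_{t-1}-M_{t-2},\qquad c_t=\alpha\,\mathbb Eu_t^2.
$$

The $u_t$ are orthogonal and sum to $M-\mathbb EM$, and $u_{t+1}=0$ when $A_t=0$. Condition (4) says that $\sum_{s>t}c_s\le r_t$.

For a small $\delta>0$, take $\gamma_1=r_0-\sum_tc_t+\delta$ and $\gamma_t=\delta$ for $t>1$. The times $C_t=\sum_{s\le t}(c_s+\gamma_s)$ satisfy

$$
C_t\ge v_1+\dots+v_t,\qquad C_T=r_0+T\delta. \tag{C2}
$$

Suppose first that $z^1+\dots+z^t=B(C_t)$ for a Brownian motion $B$. This sum equals $h^t-(u^1+\dots+u^t)$, so the cell knows it whenever the pattern is replayed. At each replay, let the cell fill in the path since the previous reading with a Brownian bridge drawn from its own randomness. Complete the path in the same way at time $C_T$.

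Each reading is decided before its increment is seen. The reconstructed path is therefore again a Brownian motion, independent of $\eta$ and of the plan's seed. By (C2), a replay in round $t$ supplies all the variables $Z_1,\dots,Z_t$ that the plan requires.

Running the plan on this path defines bounded measurable functions $\varphi_t$ with the joint law of the $u_t$. They satisfy (C1) with the diagonal covariance $c_t+\gamma_t$ that we assumed. With $\vartheta=-\mathbb EM$, the final value of $h-\vartheta$ is $M+\sum_tZ_t$ plus a Gaussian of variance $T\delta$.

We next make these functions Lipschitz. There are finitely many replay histories. For each, approximate the decisions and the $\varphi_t$ in probability by step functions of a finite label and of the observed sums, constant on the cells of a finite grid. Multiply the $\varphi_t$ by Lipschitz cutoffs in the observed sums that vanish on the cell boundaries. The new $\varphi_t$ are Lipschitz, uniformly bounded, and use only observed values. Blind and batch schedules are left unchanged.

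Nonsingular Gaussian laws with close covariances are close in total variation. By induction on $t$, the covariance (C1), the limiting error and the limiting number of replays converge to their ideal values as the approximation improves.

Finally, restore the reading noise and clip the weights. For small $\sigma$ and large $L$, both changes are small in mean square. They remain small through the $T$ rounds, since all maps are Lipschitz and $\|X\|=O(\sqrt N)$. The cell boundaries have probability zero, so only a small fraction of the replay decisions change. We stop replaying if the budget $n+\varepsilon$ is exhausted, an event of vanishing probability. If $n=0$, all $A_t$ vanish and the plan can be taken with $T=1$. ∎

## D. Derivation of the replay rates

This section proves Theorem 2. For an admissible plan, write $h=M+\sum_tZ_t$, and let $\mathcal D>0$ be any upper bound on its error. By (4), the standard deviations satisfy

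$$
\operatorname{sd}(h)\le(1+\alpha^{-1/2})\sqrt{r_0},\qquad\operatorname{sd}(\eta)\le\operatorname{sd}(h)+\sqrt{\mathcal D}. \tag{D1}
$$

Hence $r_0$ is bounded away from zero when $\mathcal D$ is small.

For a standard Gaussian $z$ independent of $\eta$, put $Y=z-x_G$ if $\eta>0$ and $Y=[z-x_G]^+$ if $\eta=0$. Equation (3) and Gaussian integration by parts give

$$
\mathbb EY=0,\qquad\mathbb EY^2=\mathbb EYz=f+(1-f)\Phi(-x_G)=\frac1{\alpha_G}. \tag{D2}
$$

### Above the Gardner bound

Let $\alpha>\alpha_G$, and suppose that there are plans with $\mathcal D\to0$. Take $z=\sum_tZ_t/\sqrt{r_0}$. By (4), (D2) and Cauchy–Schwarz,

$$
\mathbb EYh\ge\sqrt{r_0}\,\Big(\frac1{\alpha_G}-\frac1{\sqrt{\alpha\alpha_G}}\Big).
$$

On the other hand, write $h=\eta+([h]^+-\eta)-[-h]^+$. We have $\mathbb EY\eta\le0$, and $Y\ge0$ when $\eta=0$. Therefore

$$
\mathbb EYh\le\sqrt{\mathcal D/\alpha_G}+\big\|[-h]^+\big\|_2\,\big\|Y\mathbf 1\{\eta>0>h\}\big\|_2.
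$$

For every $s>0$, $\Pr(\eta>0>h)\le\Pr(0<\eta\le s)+\mathcal D/s^2$, so this probability tends to zero. Eventually $\Pr(h\ge0)\ge f/2$, and then (D1) and Chebyshev's inequality give $\|[-h]^+\|_2=O(\sqrt{r_0})$. Thus $\mathbb EYh\le o(\sqrt{r_0})$, a contradiction.

### No schedule is faster

Let $\alpha<\alpha_G$. Fix small $\eta_0,\varepsilon>0$ and a large $K$, and put $f_0=\Pr(\eta>\eta_0)$. We may assume that $\mathcal D$ is small enough for $\mathcal D\le\varepsilon^2\eta_0^2/K^2$ and $U:=\ln(\varepsilon^2r_0/\mathcal D)>0$.

For $u\in(0,U]$, put $r=r_0e^{-u}$ and choose $t$ with $r_t\le r<r_{t-1}$. Given $\mathcal F_{t-1}$, the crosstalk $Z'$ that has not yet been observed is centered Gaussian with variance $re^{a(u)}$. Here the *age* $a(u)$ is the distance from $u$ to the last earlier point among 0 and the values $\ln(r_0/r_s)$ with $A_s=1$.

For some $\mathcal F_{t-1}$-measurable $H$,

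$$
Z'-H=(h-\eta)-\big(M-\mathbb E[M\mid\mathcal F_{t-1}]\big).
$$

Apply the subadditive function $\psi(s)=\min(|s|/\sqrt r,K)$ and take $L^2$ norms on the event $\eta>\eta_0$. The three terms are bounded as follows.

- By (4), the last term has norm at most $\alpha^{-1/2}$.
- On this event, $\psi(h-\eta)^2\le\max(1/r,K^2/\eta_0^2)\,(\eta-[h]^+)^2$. So the term $h-\eta$ has norm at most $\varepsilon$.
- Shifting a centered Gaussian cannot decrease the mean of $\psi^2$. So $H$ can be dropped on the left.

With $\Psi_K(a)=\mathbb E\min(e^az^2,K^2)$, we obtain

$$
f_0\,\mathbb E\big[\Psi_K(a(u))\mid\eta>\eta_0\big]\le(\alpha^{-1/2}+\varepsilon)^2\qquad(0<u\le U). \tag{D3}
$$

The replays cut $[0,U]$ into intervals. Let $\bar k$ be their expected number given $\eta>\eta_0$. Then $\bar k\le1+n/f_0$ for selective plans, and $\bar k\le1+n$ for blind plans.

The function $\Theta_K(s)=\int_0^s\Psi_K(a)\,da$ is convex, and it tends to $e^s-1$ as $K\to\infty$. Integrate (D3) over $u$ and apply Jensen's inequality to the interval lengths. This gives

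$$
f_0\,\frac{\Theta_K(U/\bar k)}{U/\bar k}\le(\alpha^{-1/2}+\varepsilon)^2.
$$

Given $\lambda'>\lambda$, equation (8) lets us choose $\eta_0,\varepsilon,K$ so that this inequality fails when $U/\bar k=\lambda'$. Since $\Theta_K(s)/s$ is increasing, $U\le\lambda'\bar k$, that is,

$$
\mathcal D\ge\varepsilon^2r_0\,e^{-\lambda'\bar k}.
$$

Letting $\lambda'\downarrow\lambda$ and $f_0\uparrow f$ bounds the blind and selective rates by the values in (9).

For batch plans the ages are deterministic. Given $\lambda'>\ln(1/\alpha f)$ and suitable $\eta_0,\varepsilon,K$, inequality (D3) bounds every interval length by $\lambda'$. Hence $U\le\lambda'(1+n)$.

These bounds also show that $D(\alpha,n)>0$. This extends to $\alpha\ge\alpha_G$, because $D$ is nondecreasing in $\alpha$.

### The rates are attained

Fix $\alpha/\alpha_G<q'<q<1$, and let $\rho$ be a high power of $q$. Let $B$ be a Brownian motion on $[0,1]$, and put $\xi_s=B_s-x_G$. Define the ideal signal

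$$
M^*=\begin{cases}\rho\eta-B_1,&\eta>0,\\-x_G-\max\big(\xi_1,\ [\xi_{1-\rho}]^++\rho^{1/4}\big),&\eta=0.\end{cases}
$$

Then $[M^*+B_1]^+=\rho\eta$. The constraints (4) are homogeneous, so dividing signal and crosstalk by $\rho$ at the end restores the target $\eta$. This multiplies the error by a constant.

As $\rho\to0$, we have $M^*+x_G\to-Y$ in $L^2$, with $z=B_1$. By (D2), $\alpha\operatorname{Var}M^*\le q'$ for small $\rho$.

Let $\Gamma(r)$ be $\alpha$ times the expected variance of $M^*$ given $\eta$ and the path up to time $1-r$. We bound it with the Gaussian Poincaré inequality. Active patterns have conditional variance $r$. For silent patterns, the gradient of the maximum in $(\xi_{1-\rho},\xi_1)$ is a coordinate vector or zero. It is zero unless $\max(\xi_{1-\rho},\xi_1)>0$, an event whose probability tends to $\Phi(-x_G)$. When $r\le\rho$, only the event $\xi_1>[\xi_{1-\rho}]^++\rho^{1/4}$ contributes.

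Using (D2), and writing $f'=f+\Phi(-\rho^{-1/4}/2)$, we obtain for small $\rho$

$$
\Gamma(r)\le q'r\quad(r\le1),\qquad\Gamma(r)\le\alpha f'r\quad(r\le\rho). \tag{D4}
$$

Let $t_0=O(\ln n)$ be the first integer with $q^{t_0}\le\min(\rho,n^{-2})$. Choose an integer $b$ and $\lambda'>0$ such that

$$
\frac{\alpha f'}b\sum_{i=1}^be^{i\lambda'/b}\le1. \tag{D5}
$$

Set $r_T=0$ and

$$
r_t=q^t\quad(t\le t_0),\qquad r_t=r_{t_0}e^{-\lambda'(t-t_0)/b}\quad(t_0<t<T).
$$

Let $Z_t=B_{1-r_t}-B_{1-r_{t-1}}$. Replay the pattern in every round up to $t_0$. Afterwards replay it once every $b$ rounds, with a uniform phase drawn from the seed. Take $M=\mathbb E[M^*\mid\mathcal F_{T-1}]$, whose expected conditional variances are at most those of $M^*$.

For $t\le t_0$, condition (4) follows from the variance bound and the first part of (D4), with slack. For $t>t_0$, the number of rounds since the last replay is at most a uniform variable on $\{1,\dots,b\}$. So (4) follows from the second part of (D4) and from (D5).

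The error is $O(e^{-\lambda'(T-t_0)/b})$, and the expected number of replays is at most $t_0+(T-t_0)/b$. The rate $\lambda'$ is therefore attained. With $b=1$ the plan is batch, and (D5) allows any $\lambda'<\ln(1/\alpha f)$ for small $\rho$. With large $b$ the plan is blind, and (D5) allows any $\lambda'<\lambda$.

For the selective rate, call a pattern *safe* after round $t_0$ if $\eta=0$ and

$$
\xi_{1-r_{t_0}}\le[\xi_{1-\rho}]^++\rho^{1/4}/2.
$$

A pattern is not safe with probability at most $f'$. For safe patterns, drop $\xi_1$ from the maximum in $M^*$ and stop replaying.

Since $r_{t_0}\le n^{-2}$, this changes $M^*$ by at most $e^{-cn^2}$ in mean square, with $c=c(\rho)>0$. For large $n$, the slack in the constraints with $t\le t_0$ absorbs the change. The later conditional variances can only decrease, and the error gains a term $O(e^{-cn^2})$. The expected number of replays is now at most $t_0+f'(T-t_0)/b$. The rate is thus $\lambda'/f'$, which can be made arbitrarily close to $\lambda/f$. ∎

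## E. Derivation of the sparse limit

Write $\Lambda=\ln(1/f)$, so that $\alpha f=a/2\Lambda$. Note that $\mathbb E\eta^2$ is a fixed multiple of $f$. Here $o(1)$ refers to $f\to0$, taken after $N\to\infty$.

**Proof of Theorem 3(a).** Fix $0<\theta<\min(1,1/a)$. Let $\mathcal A$ be the event that $\eta$ lies in the top fraction $\theta$ of the nonzero rates, with ties broken by the seed. In (7), take $M=\eta$ on $\mathcal A$, $M=-K$ elsewhere, and $R=K^2/2\Lambda$. Since $a\theta<1$, a large constant $K$ gives

$$
\alpha\operatorname{Var}M\le\alpha\,\mathbb E(M+K)^2=\frac{a\theta}{2\Lambda}\,\mathbb E\big[(\eta+K)^2\mid\mathcal A\big]\le R.
$$

The event $\mathcal A$ contributes at most $fR$ to the error. Its complement contributes at most

$$
\mathbb E[\eta^2\mathbf 1_{\mathcal A^c}]+R\,\mathbb E\big([z-\sqrt{2\Lambda}]^+\big)^2\le f\int_0^{1-\theta}Q(s)^2\,ds+fR.
$$

Now $R\to0$ as $f\to0$, and $\theta$ can be taken arbitrarily close to $\min(1,1/a)$. ∎

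**Proof of Theorem 3(b).** We may assume $\mathcal E\le\mathbb E\eta^2$. The outputs $[h^\mu-\vartheta]^+$ then have mean square $O(f)$. Put $g=|J|/\sqrt N$. The norm bound [13], applied to $X$ and to its rows with $\eta^\mu>0$, gives simultaneously for all $J$

$$
\frac1p\sum_\mu(h^\mu)^2\le4g^2,\qquad\frac1p\sum_{\eta^\mu>0}(h^\mu)^2\le(1+o(1))\,\frac{2f\Lambda g^2}a. \tag{E1}
$$

*Case $g\le1/\Lambda$.* Each output differs from $[-\vartheta]^+$ by at most $|h^\mu|$. The first bound in (E1) gives $[-\vartheta]^+\le2g+O(\sqrt f)=o(1)$. By the second, the squared outputs on active patterns sum to $o(fp)$. Hence $\mathcal E\ge(1-o(1))\,\mathbb E\eta^2$.

*Case $g>1/\Lambda$.* The fraction of patterns with $h^\mu>\vartheta+g$ is $O(f/g^2)=O(f\Lambda^2)$.

We use Vapnik's relative deviation inequality [15] for half-spaces, whose VC dimension is $N+1$. It implies that for $\alpha\ge2$, with probability tending to one, the probability of every half-space is at most twice its empirical frequency plus $O(\alpha^{-1}\ln\alpha)$. Here this last term is also $O(f\Lambda^2)$.

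Since $\max_j|J_j|/|J|\le L\Lambda/\sqrt N$, the Berry–Esseen theorem applies uniformly in $J$ and gives $\Phi(-\vartheta/g-1)=O(f\Lambda^2)$. Therefore

$$
\vartheta\ge(1-o(1))\,g\sqrt{2\Lambda}.
$$

By (E1), at most $(1+o(1))fp/a$ active patterns have $h^\mu>\vartheta$. Every other active pattern has output zero and contributes $(\eta^\mu)^2$ to the error. These contributions are smallest when they come from the weakest rates, so $\mathcal E\ge(\Delta(a)-o(1))\,\mathbb E\eta^2$. ∎
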